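# A Short Convergence Proof for an Iteration Scheme with Perturbed Mapping and Finitely Many Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liou, Yao, and Chen introduced an iteration for solving a strongly monotone, Lipschitzian variational inequality over the common fixed points of finitely many nonexpansive mappings in a Hilbert space. Its step sizes tend to zero and have divergent sum. Their strong convergence theorem is false as printed, because the weights of the $W$-mapping may degenerate. We give a short, self-contained proof of their conclusion when the weights stay away from $0$ and $1$, and more generally when the step sizes are of smaller order than certain products of the weights. The proof rests on one inequality, valid at the steps where the error fails to contract.

## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space and $T_1,\dots,T_N:H\to H$ are nonexpansive, that is, $\|T_ix-T_iy\|\le\|x-y\|$ for all $x,y\in H$. We assume that $C:=\bigcap_{i=1}^N\operatorname{Fix}(T_i)$ is nonempty. The mapping $F:H\to H$ satisfies, for some $k,\eta>0$,

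$$\|Fx-Fy\|\le k\|x-y\|,\qquad \langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2,\qquad \forall x,y\in H. \tag{1.1}$$

It is classical that $C$ is closed and convex, and that exactly one point $x^*\in C$ satisfies

$$\langle Fx^*,q-x^*\rangle\ge0,\qquad\forall q\in C. \tag{1.2}$$

This point is the fixed point of the contraction $P_C(I-\eta k^{-2}F)$, where $P_C$ is the metric projection.

Given weights $\alpha_{ni}\in(0,1]$, the $W$-mapping of Takahashi and Shimoji [2] is defined by

$$U_{n0}=I,\qquad U_{ni}=\alpha_{ni}T_iU_{n,i-1}+(1-\alpha_{ni})I\quad(1\le i\le N),\qquad W_n=U_{nN}. \tag{1.3}$$

Liou, Yao, and Chen [1] studied the following variant of Yamada's hybrid steepest descent method [3], with $x_0\in H$ and $\beta\in(0,1)$ arbitrary:

$$x_{n+1}=\beta x_n+(1-\beta)\big[W_nx_n-\lambda_n\mu F(W_nx_n)\big],\qquad n\ge0. \tag{1.4}$$

Their main result is the following assertion.

**Statement 1.1** (see [1, Theorem 2.1]). *If $0<\mu<2\eta/k^2$, $\lambda_n\in[0,1)$, $\lambda_n\to0$, $\sum_n\lambda_n=\infty$, and $\alpha_{ni}-\alpha_{n-1,i}\to0$ for each $i$, then $x_n\to x^*$ strongly.*

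A hypothesis is missing here, even if the weights are bounded away from $1$.

**Example 1.2.** Take $H=\mathbb R$, $N=1$, $T_1=0$, $Fx=x-1$, $\mu=1$, $\alpha_{n1}=1/(n+2)$, and $\lambda_n=1/(n+3)$. All hypotheses of Statement 1.1 hold, and $C=\{0\}$. The bracket in (1.4) equals $((n+1)x_n+1)/(n+3)$. Hence $x_0=1/2$ gives $x_n=1/2$ for every $n$.

The gap is in [1, (2.19)–(2.20)], where the demiclosedness principle for a single mapping is applied to the varying mappings $W_n$. That step takes for granted the following property, a form of condition (Z) of [4]:

**(Z)** If $\{v_n\}$ is bounded and $v_n-W_nv_n\to0$, then every weak cluster point of $\{v_n\}$ lies in $C$.

For weights bounded away from $0$ and $1$, convergence can be obtained by two known routes. The route of [1] bounds the orbit by a contraction lemma [5], estimates $W_{n+1}-W_n$, derives $x_{n+1}-x_n\to0$ from Suzuki's lemma [6], and finishes with Xu's lemma [7].

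The second route replaces Suzuki's lemma by Maingé's subsequence technique [8], or by the version of Saejung and Yotkaew [9]. See [10, 11] for general theorems on sequences of quasinonexpansive mappings. The closest work we know is that of Sulaver [12, Theorems 3.1 and 4.3], on a related viscosity scheme with $W$-mappings. That proof bounds the orbit and derives both a descent inequality and a recurrence of Xu's type. It then argues separately according to whether or not the error is eventually monotone.

**Questions 1.3.**

(i) What condition on the weights makes Statement 1.1 true?

(ii) Can convergence be proved without first bounding the orbit, and without the lemmas on real sequences used in these two routes?

To address (i), put

$$c_{ni}=(1-\alpha_{ni})\,\alpha_{ni}\alpha_{n,i+1}\cdots\alpha_{nN}\quad(i<N),\qquad c_{nN}=\alpha_{nN},\qquad c_n=\min_{1\le i\le N}c_{ni}. \tag{1.5}$$

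We prove that Statement 1.1 becomes true when either $\lambda_n/c_n\to0$ or (Z) is added. Its conditions on $\alpha_{ni}-\alpha_{n-1,i}$ and on the size of $\mu$ can then be dropped. Example 1.2 shows that boundedness of $\lambda_n/c_n$ would not suffice, and Proposition 2.3 shows that each of the numbers $c_{ni}$ matters.

The same proof answers (ii) affirmatively. The idea of examining the steps where the error increases comes from Maingé [8]; see also [12] and [13, Lemma 3.1]. We examine instead the steps where the squared error *fails to shrink by the factor* $1-(1-\beta)\eta\mu\lambda_n$. At these steps one inequality gives, in turn, boundedness, vanishing residuals, and strong convergence. The other steps need no analysis, since they contract by definition.

We use the identity

$$\|tu+(1-t)v\|^2=t\|u\|^2+(1-t)\|v\|^2-t(1-t)\|u-v\|^2 \tag{1.6}$$

and two known facts, both proved here. The first is Browder's demiclosedness principle. The second is essentially the descent estimate of [12, Theorem 3.1], adjusted to allow $\alpha_{nN}=1$.

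**Lemma 1.4** (see [14]). *If $T:H\to H$ is nonexpansive, $v_j\rightharpoonup q$, and $v_j-Tv_j\to0$, then $Tq=q$.*

*Proof.* The sequence $\{v_j\}$ is bounded, and $\|v_j-Tq\|\le\|v_j-q\|+\|v_j-Tv_j\|$. Therefore

$$\|q-Tq\|^2=\|v_j-Tq\|^2-\|v_j-q\|^2-2\langle v_j-q,q-Tq\rangle\le o(1).\qquad\square$$

**Lemma 1.5** (cf. [12]). *Suppose $0\in C$. Let $x\in H$, $y=W_nx$, and $D=\|x\|^2-\|y\|^2$. Then $D\ge0$ and*

$$c_n\|x-T_ix\|^2\le4\big(D+\|x-y\|^2\big),\qquad 1\le i\le N. \tag{1.7}$$

*Proof.* Write $\alpha_i=\alpha_{ni}$, $u_i=U_{ni}x$, $d_i=\|x\|^2-\|u_i\|^2$, and $r_i=\|x-T_iu_{i-1}\|$, with $r_0=0$. Since $\|T_iu_{i-1}\|\le\|u_{i-1}\|$, identity (1.6) gives

$$d_i\ge\alpha_id_{i-1}+\alpha_i(1-\alpha_i)r_i^2,\qquad d_0=0.$$

Hence every $d_i$ is nonnegative, and $D=d_N\ge(1-\alpha_i)\alpha_i\cdots\alpha_Nr_i^2$ for each $i$. As $\|x-y\|=\alpha_Nr_N$, we get $c_{ni}r_i^2\le D+\|x-y\|^2$ for each $i$, including $i=N$. Now (1.7) follows from

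$$\|x-T_ix\|\le r_i+\|u_{i-1}-x\|\le r_i+r_{i-1}.\qquad\square$$

## 2. Main result

**Theorem 2.1.** *Let $T_1,\dots,T_N$ be nonexpansive self-mappings of a real Hilbert space $H$ with $C\ne\emptyset$, and let $F$ satisfy (1.1). Let $\beta\in(0,1)$, $\mu>0$, $\alpha_{ni}\in(0,1]$, and $\lambda_n\ge0$, with $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$. Assume one of the following:*

(a) *$c_n>0$ for all large $n$, and $\lambda_n/c_n\to0$;*

(b) *property (Z) holds.*

*Then, for every $x_0\in H$, the sequence (1.4) converges strongly to the solution $x^*$ of (1.2).*

*Proof.* Translating the origin, we may assume $x^*=0$. With $g=F(0)$, (1.2) says that $\langle g,q\rangle\ge0$ for all $q\in C$. Put

$$s_n=\mu\lambda_n,\qquad y_n=W_nx_n,\qquad w_n=y_n-s_nFy_n,\qquad D_n=\|x_n\|^2-\|y_n\|^2,$$

so that $x_{n+1}=\beta x_n+(1-\beta)w_n$, and $D_n\ge0$ by Lemma 1.5. Choose $n_0$ with $\eta s_n\le1/2$ for $n\ge n_0$. Let $\gamma_n=(1-\beta)\eta s_n$ and

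$$J=\big\{n\ge n_0:\ \|x_{n+1}\|^2>(1-\gamma_n)\|x_n\|^2\big\}.$$

For $n\in J$, we expand $\|x_{n+1}\|^2$ by (1.6) and then use $\langle Fy_n,y_n\rangle\ge\eta\|y_n\|^2+\langle g,y_n\rangle$. This gives

$$(1-\eta s_n)\|x_n\|^2+\beta\|x_n-w_n\|^2<\|w_n\|^2\le(1-2\eta s_n)\|y_n\|^2-2s_n\langle g,y_n\rangle+s_n^2\|Fy_n\|^2.$$

In particular $s_n\ne0$, because $\|y_n\|\le\|x_n\|$. Substituting $\|x_n\|^2=\|y_n\|^2+D_n$ and dividing by $s_n$, we obtain

$$\eta\|y_n\|^2+\frac{\tfrac12D_n+\beta\|x_n-w_n\|^2}{s_n}<s_n\|Fy_n\|^2-2\langle g,y_n\rangle,\qquad n\in J. \tag{2.1}$$

Suppose that $J$ is infinite. We apply (2.1) three times, taking all limits and bounds along $J$.

First, $\|Fy_n\|\le\|g\|+k\|y_n\|$, so (2.1) gives

$$(\eta-2k^2s_n)\|y_n\|^2\le2s_n\|g\|^2+2\|g\|\,\|y_n\|.$$

Since $s_n\to0$, the points $y_n$ are bounded, and hence so are the points $Fy_n$.

Second, the right side of (2.1) is now bounded, so $D_n$ and $\|x_n-w_n\|^2$ are $O(s_n)$. Since $\|w_n-y_n\|=O(s_n)$, we have

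$$D_n+\|x_n-y_n\|^2=O(s_n). \tag{2.2}$$

Thus every weak cluster point $q$ of $\{y_n\}_{n\in J}$ is also one of $\{x_n\}_{n\in J}$. In case (a), (1.7) and (2.2) give $x_n-T_ix_n\to0$ for each $i$, so $q\in C$ by Lemma 1.4. In case (b), $q\in C$ by (Z), applied with $v_n=x_n$ on $J$ and $v_n=0$ off $J$. In either case $\langle g,q\rangle\ge0$. As bounded sequences have weakly convergent subsequences, $\liminf\langle g,y_n\rangle\ge0$.

Third, the right side of (2.1) therefore has upper limit at most $0$, and so $y_n\to0$. Then $x_n\to0$ and $w_n\to0$, whence $x_{n+1}\to0$ along $J$.

Now let $\varepsilon>0$. Whether $J$ is finite or infinite, there is $m\ge n_0$ such that $\|x_{n+1}\|^2\le\varepsilon$ for all $n\in J$ with $n\ge m$. By the definition of $J$, we have $\|x_{n+1}\|^2\le\max\{\varepsilon,(1-\gamma_n)\|x_n\|^2\}$ for *every* $n\ge m$. By induction,

$$\|x_{n+1}\|^2\le\max\Big\{\varepsilon,\ \|x_m\|^2\prod_{j=m}^n(1-\gamma_j)\Big\},\qquad n\ge m.$$

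The product tends to $0$ because $\sum_j\gamma_j=\infty$. Since $\varepsilon$ was arbitrary, $x_n\to0$. $\square$

**Corollary 2.2.** *Statement 1.1 is true if, for some $a,b\in(0,1)$ and all large $n$, we have $\alpha_{ni}\ge a$ for $i\le N$ and $\alpha_{ni}\le b$ for $i<N$. In this case the assumptions $\alpha_{ni}-\alpha_{n-1,i}\to0$ and $\mu<2\eta/k^2$ may be omitted.*

*Proof.* Here $c_n\ge(1-b)a^N$ for large $n$, so (a) holds. $\square$

The last result concerns the sharpness of (a) and plays no part in the proof above. It extends Example 1.2. Similar scalar examples for a viscosity scheme appear in [12, Proposition 4.7].

**Proposition 2.3.** *Fix $\beta\in(0,1)$, $\mu>0$, $\alpha_{ni}\in(0,1]$, and $\lambda_n\in[0,1)$. Suppose that, for some index $i$ and some $M>0$, we have $c_{ni}\le M\lambda_n$ for all large $n$. Then on $H=\mathbb R$ there are nonexpansive $T_1,\dots,T_N$ with $C=\{0\}$, a mapping $F$ satisfying (1.1) with $\mu<2\eta/k^2$, and a point $x_0$ such that the sequence (1.4) does not converge to $0$.*

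*Proof.* If $i=N$, take $T_N=0$. If $i<N$, take $T_ix=-x$ and $T_{i+1}x=|x|$. Let the remaining mappings be the identity. Then $C=\{0\}$, and (1.3) gives $W_nx=(1-\theta_n)x$ for $x\ge0$, where

$$\theta_n=\alpha_{nN}\quad(i=N),\qquad\theta_n=2\min\{\alpha_{ni},1-\alpha_{ni}\}\,\alpha_{n,i+1}\cdots\alpha_{nN}\quad(i<N).$$

In both cases $0\le\theta_n\le\min\{1,4c_{ni}\}$. Take $Fx=(x-1)/\mu$, so that $k=\eta=1/\mu$, and take $x_0=1$. By induction, $x_n>0$ and

$$x_{n+1}=\beta x_n+(1-\beta)\big[(1-\lambda_n)(1-\theta_n)x_n+\lambda_n\big].$$

For large $n$ this yields

$$x_{n+1}-x_n\ge(1-\beta)\lambda_n\big[1-(1+4M)x_n\big].$$

If $x_n$ tended to $0$, this positive sequence would be eventually nondecreasing, a contradiction. $\square$

**Remark 2.4.** Let $\lambda_n\in[0,1)$, $\lambda_n\to0$, and $\sum_n\lambda_n=\infty$. Suppose that all $c_{ni}$ are positive and that each ratio $\lambda_n/c_{ni}$ has a limit in $[0,\infty]$. By Theorem 2.1 and Proposition 2.3, condition (a) is then necessary and sufficient for (1.4) to converge to $x^*$ for all $H$, $T_i$, $F$, and $x_0$ as above. We do not claim necessity when these ratios oscillate.
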